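# On the Price of Fitting Hard Instances in Adversarially Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments attribute overfitting in adversarial training to the fitting of hard instances. We determine how much robustness this fitting costs, for arbitrary learning algorithms. Call an instance *easy* if a reference model, from a class of VC dimension $v$, classifies it correctly with a margin of twice the adversarial budget. Call it *hard* otherwise. Let $\eta$ be the fraction of hard instances, $\tau$ the fraction of mislabeled ones, and $n$ the sample size. We prove that a clean test error $\alpha$ and a robust test error $\beta$ on the easy instances can be guaranteed together exactly when, up to universal constants,
$$\alpha\beta\;\gtrsim\;\eta\Big(\tau+\frac{v\log(\eta/\beta)}{n}\Big).$$
The condition is sufficient for every class and metric. It is necessary for some classes, and up to logarithmic factors for linear classifiers. Thus hard instances are nearly harmless to a learner that gives up on them. Classifying them at the optimal rate, however, can destroy the robustness of a comparable mass of easy instances, even with correct labels and arbitrarily large samples. We also show that interpolating the training set without this damage requires overparameterization by a factor of order $\eta/\beta$.

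**Keywords:** adversarial robustness, overfitting, instance difficulty, sample complexity.

## 1. Introduction

Adversarial training (Madry et al., 2018) often loses robust test accuracy late in training (Rice et al., 2020). Liu et al. (2024) traced this loss to individual instances. It begins when the model starts to fit the hard ones, and it grows with the adversarial budget. They also found that discarding the hard instances wastes useful data, and recommended using them adaptively.

Their theory supports this account in two settings: logistic regression on a Gaussian mixture, and a lower bound on the Lipschitz constant of nonlinear models. The second result requires noisy labels, and a large Lipschitz constant does not imply a large test error. The basic questions therefore remain open. Is the damage a defect of current training methods, or must every learner suffer it? Does it need label noise? What is the best that an adaptive use of hard instances can achieve?

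We answer these questions in the distribution-free setting. We track the clean error, which measures how well the hard instances are learned, and the robust error on the easy instances. The reference model has no robust error on the easy instances and, with correct labels, no clean error. The conflict between the two errors is therefore one that arises in learning.

**Contributions.** 1) We determine the achievable pairs of errors up to universal constants, jointly in all parameters (Theorem 3). 2) We show that every interpolating learner of bounded capacity loses robustness on easy instances, by an amount that does not decrease with the sample size (Theorem 4). 3) We establish both effects for linear classifiers under every $\ell_p$ budget, where we also prove a nearly matching capacity upper bound (Theorem 5). 4) We give a learner with instance-adaptive budgets that attains the whole trade-off without being told which instances are hard (Theorem 6).

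**Notation and terminology.** Inputs lie in a metric space $(\mathcal X,\rho)$, labels lie in a finite set $\mathcal Y$, and $B(x,s)$ is the closed ball of radius $s$. A classifier $f$ is *$s$-robust at* $(x,y)$ if it equals $y$ throughout $B(x,s)$. The adversarial budget is $\epsilon>0$. The *dimension* of $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is the VC dimension of the sets $\{(z,y):h(z)\ne y\}$, $h\in\mathcal H$. For binary labels this is the usual VC dimension. Learners may be randomized and may output classifiers outside $\mathcal H$. Logarithms are natural, and $c,C$ denote positive universal constants that may change between statements. We assume that all events are measurable, which is automatic for countable $\mathcal X$.

## 2. Related Work

Dong et al. (2022) and Lee et al. (2026) give further evidence that hard instances drive adversarial overfitting. Instance-wise budgets (Balaji et al., 2019) and adaptive targets (Huang et al., 2020) reduce it in practice. Lower bounds for interpolation, such as those of Bubeck and Sellke (2021) and Paleka and Sanyal (2023), rely on label noise. Known conflicts between accuracy and robustness typically hold at the population level (Tsipras et al., 2019; Dobriban et al., 2020) or for particular estimators (Raghunathan et al., 2020).

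Montasser et al. (2019) proved that VC classes are robustly learnable. Montasser (2026) obtained a sample complexity linear in $v$ by bagging, and Hanneke and Shaeiri (2026) obtained the optimal rates. When a constant fraction of the instances is hard, these results bound the total robust error with an excess of order $n^{-1/2}$. They do not say which instances are lost. Bhattacharjee and Chaudhuri (2021) and Chowdhury and Urner (2021) seek accuracy and robustness together through locally adaptive radii. Their nonparametric guarantees are asymptotic or exponential in the input dimension.

The closest result in form is that of Goldwasser et al. (2020). They study classifiers that see unlabeled test inputs and may abstain. They obtain a product trade-off between errors and rejections, with square-root lower bounds. Our learner sees no test inputs and must always predict, and our bounds match to constants along the whole trade-off.

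Our proofs borrow several ideas:

- bagging for robust learning (Montasser, 2026);
- multiplicative updates for experts that may abstain (Littlestone, 1988; Freund et al., 1997);
- enumerating annotations of a sample to build a finite cover (Hopkins et al., 2022);
- the minimax argument for hard-core measures (Impagliazzo, 1995);
- a point–line incidence estimate (Vinh, 2011).

## 3. Easy and Hard Instances

Liu et al. (2024) rank instances by their average loss during training, and use the distance between the classes as a proxy in their linear analysis. A statement about all learners cannot depend on one training run, so we measure difficulty by distance to a decision boundary.

**Definition 1.** Fix a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ and a reference model $h^*\in\mathcal H$. An instance $(x,y)$ is *easy* if $h^*$ is $2\epsilon$-robust at it, and *hard* otherwise. It is *mislabeled* if $h^*(x)\neq y$. For a classifier $g$, let
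$$\mathrm{err}(g)=\mathbb P\big(g(x)\ne y\big),\qquad \mathrm{rob}(g)=\mathbb P\big((x,y)\text{ is easy and }g\text{ is not }\epsilon\text{-robust at it}\big).$$
The pair $(\mathcal D,h^*)$ is an *$(\eta,\tau)$-problem* if the hard instances have mass at most $\eta$ and the mislabeled ones have mass at most $\tau$.

**Definition 2.** Given $n,\eta,\tau$, the pair $(\alpha,\beta)$ is *achievable* for $\mathcal H$ if some learner, from $n$ independent labeled instances, outputs $g$ with $\mathbb E\,\mathrm{err}(g)\le\alpha$ and $\mathbb E\,\mathrm{rob}(g)\le\beta$ on every $(\eta,\tau)$-problem.

The factor $2$ is familiar from robust learning with transduction or rejection (Montasser et al., 2022; Tramèr, 2022). It cannot be lowered here. On the line, put mass $\eta/2$ on each of $(0,-1)$ and $(2\epsilon,+1)$, and put the rest on a distant positive instance. Two perfectly accurate thresholds are available, one at each of the two points. With any factor below $2$, each threshold makes the other point easy. No classifier is $\epsilon$-robust at both points, so $\beta\ge\eta/4$ for every $n$.

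## 4. Fitting Hard Instances Harms Easy Ones

Our main theorem identifies the achievable pairs.

**Theorem 3.** Let $v\ge2$, $n\ge1$, $\tau\ge0$, $0<\eta\le1$ and $0<\alpha,\beta\le2^{-14}\eta$. Put
$$\Delta=\tau+\frac{v\log(\eta/\beta)}{n}.$$

(a) If $\alpha\beta\ge C\eta\Delta$, then $(\alpha,\beta)$ is achievable for every class of dimension at most $v$, on every metric space.

(b) If $\alpha\beta\le c\eta\Delta$, then there is a class of binary classifiers on $\mathbb R$, of VC dimension at most $v$, for which $(\alpha,\beta)$ is not achievable. This remains true if $\alpha$ only has to bound the clean error on hard instances.

The proof is in Appendix A.4. With correct labels, the worst-case sample complexity is therefore $\Theta\big(\eta v\log(\eta/\beta)/(\alpha\beta)\big)$.

The theorem has three consequences. First, a learner with the optimal clean rate $\alpha=O(\tau+v/n)\ll\eta$ has $\beta=\Omega(\eta)$ in the worst case. Second, tolerating $k$ times more clean error reduces $\beta$ by a factor of about $k$. Third, the price is proportional to $\eta$. For a fixed problem, the mass of hard instances can only grow with $\epsilon$, which agrees with the observed effect of the budget.

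The mechanism is as follows. Suppose that $q$ models agree with the sample, and that each declares a different share $\eta/q$ of the data to be easy. Each may be wrong on an unseen mass $v/n$ of hard instances lying next to that share. Protecting all the shares costs a clean error of $qv/n$. Declining to protect them loses the share of the true model.

The next theorem concerns fitting the *training* set. A *$V$-interpolator* is a learner whose outputs lie in a fixed class of VC dimension at most $V$, and which classifies every training instance correctly whenever some member of $\mathcal H$ does. This covers any training method that reaches zero clean training error with an architecture of that dimension.

**Theorem 4.** For all $V\ge v\ge2$ there is a binary class on $\mathbb R$, of VC dimension at most $v$, with the following property. For every $\eta\in(0,1]$, every $n\ge CV/\eta$ and every $V$-interpolator, there is an $(\eta,0)$-problem on which
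$$\mathbb E\,\mathrm{rob}(g)\ge c\,\eta\,\frac vV .$$
On that problem, the ordinary robust test error of $g$, counted over all instances, is at least $\eta/3$ in expectation. That of a constant classifier is at most $CV/n$.

The proof is in Appendix A.5. The labels are correct, and the lower bound does not depend on $n$.

## 5. Analysis for Linear and Nonlinear Models

### 5.1 Linear Models

Both effects already occur for linear classifiers.

**Theorem 5.** Let $\mathcal H$ be the affine halfspaces of $\mathbb R^d$, with any $\ell_p$ metric, and let $0<\eta\le1$.

(a) If $\alpha,\beta\le2^{-14}\eta$, $d\ge C\log(\eta/\beta)$ and $(\alpha,\beta)$ is achievable, then
$$\alpha\beta\ge c\eta\Big(\tau+\frac{d}{n\log(\eta/\beta)}\Big).$$

(b) If $V\ge d\ge C\log(2V/d)$ and $n\ge CV/\eta$, then every $V$-interpolator has $\mathbb E\,\mathrm{rob}(g)\ge c\eta d/(V\log(2V/d))$ on some $(\eta,0)$-problem.

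(c) For every $k\ge2$ there is a $V$-interpolator with $V\le Ckd\log k$ that satisfies $\mathbb E\,\mathrm{rob}(g)\le\eta/k+C\sqrt{kd\log k/n}$ on every $(\eta,0)$-problem.

The proof is in Appendix A.6. Part (a) matches Theorem 3(a) up to logarithmic factors. Parts (b) and (c) show that, for large samples, an interpolating model needs capacity $\widetilde\Theta(d\eta/\beta)$, although the labels come from a single hyperplane.

### 5.2 General Nonlinear Models

We now describe the learner behind Theorem 3(a).

A *budgeted instance* is a triple $(x,y,s)$, and $f$ *meets* it if $f$ is $s$-robust at $(x,y)$. A *rule* $\mathcal R$ maps finite sequences of instances to members of $\mathcal H$. Its bagged version $\mathrm{Bag}_{\mathcal R}(S)$ is the plurality vote of $\mathcal R(S')$ over all $2^{|S|}$ subsequences $S'$ of $S$. Ties are always broken by a fixed order. We use two rules:

- $\mathcal R_0$ minimizes the number of misclassified instances plus $\lambda\theta$ times the number at which the model is not $2\epsilon$-robust.
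- $\mathcal R_1$ minimizes the number of budgeted instances that are not met.

**Algorithm 1** (parameters $\lambda,\theta\in(0,1/12]$).

1. *Split.* Let $L=\lceil8\log(1/\theta)\rceil$ and $b=\lfloor n/(2L+2)\rfloor$. If $b=0$, output anything. Otherwise take blocks $S_0,\dots,S_L$ of size $b$, and keep the remaining $N\ge n/2$ instances for step 4.

2. *Base expert.* Let $f_0=\mathrm{Bag}_{\mathcal R_0}(S_0)$, with weight $1/2$.

3. *Experts with adaptive budgets.* For $l=1,\dots,L$, form $\Pi_l$ by keeping, independently with probability $\lambda$, each instance of $S_l$ at which $f_0$ is not $2\epsilon$-robust. For every $P\subseteq\Pi_l$, give budget $2\epsilon$ to $P$ and budget $0$ to the rest of $S_l$. Apply $\mathrm{Bag}_{\mathcal R_1}$ to obtain an expert $f_{l,P}$, with weight $\theta^{|P|}(1-\theta)^{|\Pi_l|-|P|}/(2L)$.

4. *Reweighting.* Process the $N$ remaining instances in order. In round $t$, let $W$ be the total weight, and let $W_y(z)$ be the weight of the experts that equal $y$ throughout $B(z,\epsilon)$. Define
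$$g_t(z)=\begin{cases}\arg\max_yW_y(z)&\text{if }\sum_yW_y(z)\ge\theta W,\\ \text{the weighted plurality of all experts at }z&\text{otherwise.}\end{cases}$$
The round is a *miss* if $g_t$ is not $\epsilon$-robust at the current instance $(x,y)$. Only after a miss, halve the weight of each expert that misclassifies $(x,y)$, and multiply by $1+\lambda$ the weight of each expert that is $2\epsilon$-robust there.

5. Output $g=g_t$ for a uniformly random $t\in\{1,\dots,N\}$.

Each expert is a guess about which instances deserve the full budget. A minority of weight $\theta$ can overrule the majority wherever it is locally constant. The parameter $\lambda$ controls how fast robustness earns weight.

**Theorem 6.** Let $\mathcal H$ have dimension at most $v$, where $v\ge1$. On every $(\eta,\tau)$-problem, Algorithm 1 satisfies
$$\lambda\,\mathbb E\,\mathrm{rob}(g)+\theta\,\mathbb E\,\mathrm{err}(g)\le C\Big(\lambda\theta\eta+\tau+\frac{v\log(1/\theta)}n\Big).$$

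The proof is in Appendix A.2. The algorithm uses neither $\eta$, $\tau$ nor $h^*$, so the bound holds for the easy set of each reference model in $\mathcal H$. Taking $\lambda=1/12$ and $\theta=1/n$ gives the other end of the trade-off.

**Corollary 7.** For $n\ge12$, one learner satisfies $\mathbb E\,\mathrm{rob}(g)\le C(\tau+v\log n/n)$ on every $(\eta,\tau)$-problem, whatever the value of $\eta$. Its expected robust test error over all instances is thus at most $\eta+C(\tau+v\log n/n)$.

With correct labels, this is within a logarithmic factor of the optimal rate for problems with no hard instances at all.

## 6. Discussion

Theorem 3 and Corollary 7 separate the presence of hard instances from the decision to learn them. Correctly labeled hard instances cost almost nothing until the learner is asked to classify them. Learning them more slowly is a real remedy: when $\tau=0$, both errors can be made $\widetilde O(\sqrt{\eta v/n}+v/n)$. No choice of weights, targets or budgets improves on the trade-off in the worst case.

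The results have limits. The lower bounds are minimax statements, and the bad distribution may depend on $n$. The quantity $\mathrm{rob}$ gives no credit for robustness on hard instances. Algorithm 1 is not computationally efficient. Finally, we do not analyze the trajectory of gradient descent, or prove that our notion of difficulty agrees with the average training loss.

## 7. Conclusion

We have determined the worst-case cost of learning hard instances, measured by the robustness of easy ones. The two errors obey a product law that is tight in the sample size, the class dimension, and the amounts of hard and mislabeled data. The cost needs no label noise, and instance-adaptive budgets attain the optimum. Whether an efficient method can do so for linear classifiers remains open.

## Appendix A. Proofs

Besides the Sauer–Shelah lemma and Hoeffding's inequality, we use three standard facts.

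- For a family of VC dimension $V$, the expected largest gap between probabilities and frequencies on $n$ samples is at most $C\sqrt{V/n}$.
- A fixed Boolean combination of $k\ge2$ halfspaces of $\mathbb R^d$ ranges over a family of VC dimension $O(kd\log k)$.
- For a bilinear, separately continuous payoff on two convex sets, with the minimizer's set compact, $\min\sup=\sup\min$ (Sion, 1958).

### A.1 Bagging with Instance-wise Budgets

The next lemma is a version of the bagging principle of Montasser (2026). We prove it because we need individual budgets and some violated constraints.

**Lemma 8.** Let $T$ consist of $b+1$ i.i.d. budgeted instances, and let $\mathcal R$ be a rule, which may ignore the budgets. Suppose that, for every subsequence $T'$, the model $\mathcal R(T')$ fails to meet at most $t(T)$ members of $T'$. Then $\mathrm{Bag}_{\mathcal R}$, trained on $b$ such instances, fails to meet a fresh one with probability at most $(16\,\mathbb Et+104v)/(b+1)$.

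*Proof.* Fix $T$. Let $I$ be the set of indices $i$ such that $\mathrm{Bag}_{\mathcal R}(T_{-i})$ fails to meet $(x_i,y_i,s_i)$. For $i\in I$, choose $z_i\in B(x_i,s_i)$ at which this vote is not $y_i$. The sets $F_h=\{i\in I:h(z_i)\ne y_i\}$, $h\in\mathcal H$, form a family $\mathcal F$ of VC dimension at most $v$.

Let $\sigma$ be a uniformly random subset of all indices, and put $X_F=|F\setminus\sigma|-2|F\cap\sigma|$. For fixed $F$,
$$\mathbb E\,(3/2)^{X_F}=\Big(\frac{3/2+4/9}{2}\Big)^{|F|}\le1 .$$
Jensen's inequality and the Sauer–Shelah lemma give
$$\mathbb E\max_{F\in\mathcal F}X_F\le3\log|\mathcal F|\le3v\big(1+\log(1+|I|/v)\big)\le |I|/8+13v,$$
where the last step uses $\log(1+u)\le\log24+u/24$.

Now take $h=\mathcal R(T_\sigma)$. Given $i\notin\sigma$, the sequence $T_\sigma$ is a uniform subsequence of $T_{-i}$. Since $y_i$ did not win the vote at $z_i$, we have $h(z_i)\ne y_i$ with conditional probability at least $1/2$. Hence $\mathbb E|F_h\setminus\sigma|\ge|I|/4$. By assumption, $|F_h\cap\sigma|\le t$. Therefore $|I|/4-2t\le|I|/8+13v$, that is, $|I|\le16t+104v$. By exchangeability, the failure probability equals $\mathbb E|I|/(b+1)$. ∎

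### A.2 Proof of Theorem 6

If $n<2L+2$, the bound is trivial for large $C$. Otherwise $n/(2L+2)\le b+1\le n/(L+1)$. Set
$$\delta=16\tau+\frac{104v}{b+1},\qquad\zeta=\lambda\theta\eta+8\delta .$$
Then $\zeta\le C(\lambda\theta\eta+\tau+v\log(1/\theta)/n)$ and $\zeta n\ge\log(2L)$. It suffices to bound the left side of the theorem by $288\zeta$.

**The base expert.** Suppose that a sample contains $e$ mislabeled and $m$ hard instances. On any subsequence, $h^*$ has $\mathcal R_0$-objective at most $e+\lambda\theta m$. The minimizer therefore misclassifies at most $e+\lambda\theta m$ instances of that subsequence, and is not $2\epsilon$-robust on at most $(e+\lambda\theta m)/(\lambda\theta)$ of them. Let $\nu$ be the mass of the instances at which $f_0$ is not $2\epsilon$-robust. Lemma 8, applied with all budgets $0$ and then with all budgets $2\epsilon$, gives
$$\mathbb E\,\mathrm{err}(f_0)\le16\zeta,\qquad\mathbb E\,\nu\le\frac{16\zeta}{\lambda\theta}.\tag{1}$$

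**The other experts.** Write $w(f)$ for the initial weight of $f$. We show that a few accurate experts, of sufficient weight, cover the easy instances. They are chosen only for the analysis.

**Lemma 9.** There are random sets $P_l\subseteq\Pi_l$, independent of the last $N$ instances, such that the experts $f_l=f_{l,P_l}$ satisfy the following.

(i) $\mathbb E\,\mathrm{err}(f_l)\le\delta$.

(ii) $\mathbb E\log(1/w(f_l))\le2\zeta n$.

(iii) Let $\Gamma$ be the set of easy instances at which $f_0$ is not $2\epsilon$-robust and fewer than half of $f_1,\dots,f_L$ are. Then $\mathbb E\,\mathcal D(\Gamma)\le17\zeta/\lambda$.

*Proof.* Condition on $S_0$. Let $E$ be the set of easy instances at which $f_0$ is not $2\epsilon$-robust.

Take a function $\psi$ with values in $[0,1]$ that vanishes outside $E$. Form $P$ by keeping each $(x,y)\in\Pi_l$ independently with probability $\psi(x,y)$. The block is then an i.i.d. budgeted sample, in which $(x,y)$ has budget $2\epsilon$ with probability $\lambda\psi(x,y)$. The model $h^*$ meets all of it except the mislabeled instances. By Lemma 8, $f_{l,P}$ fails to meet a fresh budgeted instance with probability at most $\delta$. Let $\varphi_\psi(x,y)$ be the probability that $f_{l,P}$ is $2\epsilon$-robust at $(x,y)$. We obtain
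$$\mathbb E\,\mathrm{err}(f_{l,P})\le\delta,\qquad\lambda\,\mathbb E_{\mathcal D}\big[\psi(1-\varphi_\psi)\big]\le\delta\le\zeta/8.\tag{2}$$

If $\mathcal D(E)\le\zeta/\lambda$, use $\psi=0$ in every block. Then $\mathcal D(\Gamma)\le\zeta/\lambda$.

Otherwise, let $\Psi$ be the set of such functions with $\mathbb E_{\mathcal D}\psi=\zeta/\lambda$. It is nonempty, convex and weak-* compact in $L^\infty(\mathcal D)$. By (2), every $\psi\in\Psi$ has $\mathbb E_{\mathcal D}[\psi\varphi_\psi]\ge\frac78\zeta/\lambda$. The minimax theorem yields a finite convex combination $\bar\varphi$ of the functions $\varphi_\psi$ such that
$$\mathbb E_{\mathcal D}[\psi\bar\varphi]\ge\tfrac34\,\zeta/\lambda\qquad\text{for all }\psi\in\Psi .$$
The set $E'=E\cap\{\bar\varphi<3/4\}$ has mass below $\zeta/\lambda$. If not, a multiple of its indicator would lie in $\Psi$ and violate this inequality.

For each block independently, draw $\psi$ according to the convex combination and use it to form $P_l$. At an instance of $E\setminus E'$, the experts $f_l$ are $2\epsilon$-robust independently, each with probability at least $3/4$. By Hoeffding's inequality, fewer than half of them are so with probability at most $e^{-L/8}\le\theta$.

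In both cases $\mathbb E[\mathcal D(\Gamma)\mid S_0]\le\zeta/\lambda+\theta\nu$, and (1) gives (iii). Part (i) follows from (2). For (ii), note that
$$\log(1/w(f_l))\le\log(2L)+|P_l|\log(1/\theta)+2\theta|\Pi_l| .$$
We have $\mathbb E|P_l|\le b\zeta$ and $\mathbb E|\Pi_l|=b\lambda\,\mathbb E\nu\le16b\zeta/\theta$. Since $L\ge20$, the expectation is at most $\log(2L)+b\zeta(L/8+32)\le2\zeta n$. ∎

**The reweighting phase.** Consider a miss at $(x,y)$. Let $W_{\rm bad}$ be the weight of the experts that misclassify it, and $W_{\rm good}$ the weight of those that are $2\epsilon$-robust at it. Choose $z\in B(x,\epsilon)$ with $g_t(z)=y'\ne y$.

Since $B(z,\epsilon)\subseteq B(x,2\epsilon)$, we have $W_{\rm good}\le W_y(z)$. Since $x\in B(z,\epsilon)$, we have $W_{y'}(z)\le W_{\rm bad}$. In the first case of the definition of $g_t$, we have $W_y(z)\le W_{y'}(z)$. In the second, $W_y(z)<\theta W$. In either case,
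$$W_{\rm good}\le W_{\rm bad}+\theta W .$$
The total weight after the update is therefore
$$W-\tfrac12W_{\rm bad}+\lambda W_{\rm good}\le(1+\lambda\theta)W-\tfrac14W_{\rm bad}.$$
If moreover $g_t(x)\ne y$, then $y$ lost a vote at $x$ among experts of total weight at least $\theta W$. In that event $W_{\rm bad}\ge\theta W/2$.

Let $M$ count the misses, $M_e$ the misses at easy instances, and $M_c$ the rounds with $g_t(x)\ne y$. Every round of the last kind is a miss. The total weight starts at $1$, so it ends at most $\exp(\lambda\theta M-\theta M_c/8)$.

For an expert $f$, let $M(f)$ count the misses at which $f$ is $2\epsilon$-robust, and let $Q(f)$ count the rounds in which $f$ misclassifies the instance. Its final weight is at least $w(f)(1+\lambda)^{M(f)}2^{-Q(f)}$. Using $\log(1+\lambda)\ge\lambda/2$, we get
$$\frac\lambda2M(f)+\frac\theta8M_c\le\log\frac1{w(f)}+Q(f)+\lambda\theta M.\tag{3}$$

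Let $G$ count the rounds whose instance lies in $\Gamma$, and let $m$ count the hard rounds. Then
$$M\le M_e+m,\qquad M(f_0)+\frac2L\sum_{l=1}^LM(f_l)\ge M_e-G .$$
Average (3) with coefficient $1/3$ for $f_0$ and $2/(3L)$ for each $f_l$. Write $K$ for the same average of $\log(1/w(f))+Q(f)$. Since $\theta\le1/12$,
$$\frac\lambda{12}M_e+\frac\theta8M_c\le K+\frac\lambda6G+\lambda\theta m .$$

The classifier $g_t$ is independent of the instance of round $t$. Hence $\mathbb EM_e=N\,\mathbb E\,\mathrm{rob}(g)$ and $\mathbb EM_c=N\,\mathbb E\,\mathrm{err}(g)$. By (1) and Lemma 9, $\mathbb EK\le2\zeta n+16\zeta N\le20\zeta N$ and $\lambda\,\mathbb EG/6\le3\zeta N$. Finally, $\lambda\theta\,\mathbb Em\le\zeta N$. Dividing by $N$ gives $\lambda\,\mathbb E\,\mathrm{rob}(g)+\theta\,\mathbb E\,\mathrm{err}(g)\le288\zeta$. ∎

### A.3 The Lower Bound Construction

Let $q\ge2^{12}$ be a power of two. A *layout* consists of:

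- a finite set $U$ of cells;
- a family $\mathcal A$ of subsets of $U$, each of size $|U|/q$, such that every cell lies in a fraction $1/q$ of them;
- distinct points $x_0$ and $x_u,z_u$ for $u\in U$, with $\rho(x_u,z_u)\le\epsilon$;
- for each $A\in\mathcal A$, a model $h_A\in\mathcal H$ with $h_A(x_u)=+1$ and $h_A(z_u)=-1$ for $u\notin A$, which is $2\epsilon$-robust at $(x_0,+1)$ and at $(x_u,+1)$ for $u\in A$.

For $0<\omega\le1/2$, let $\mathcal D_A$ produce

- $(x_0,+1)$ with probability $1-\eta$;
- $(x_u,+1)$, with $u$ uniform in $U$, with probability $\eta(1-\omega)$;
- $(z_u,-1)$, with $u$ uniform in $U\setminus A$, with probability $\eta\omega$.

Then $(\mathcal D_A,h_A)$ is an $(\eta,0)$-problem, and all its negative instances are hard. For an output $g$, put $Z=\{u:g(z_u)=-1\}$. If $u\in A\cap Z$, then $(x_u,+1)$ is easy and $g$ is not $\epsilon$-robust at it. Thus
$$\mathrm{rob}(g)\ge\frac\eta{2q}\cdot\frac{|A\cap Z|}{|A|}.\tag{4}$$

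We say that a layout has *level* $\kappa$ if, whenever $n\eta\omega\le\kappa$ and $A$ is uniform in $\mathcal A$, every learner satisfies
$$\mathbb E\frac{|A\cap Z|}{|A|}\ge\mathbb E\frac{|Z|}{|U|}-\frac18.\tag{5}$$

**Lemma 10.** Let $J\ge1$ be an integer.

(a) Some class on $\mathbb R$ of VC dimension at most $2J$ has a layout of level $Jq\log q/4$.

(b) The halfspaces of $\mathbb R^d$, with any $\ell_p$ metric, have a layout of level $Jq/8$ whenever $d\ge1+J\lceil C\log q\rceil$.

*Proof.* In both parts, $U$ is a union of $J$ equal groups, and $A$ has an independent uniform component $A_j$ in each group. It suffices to prove (5) within one group. Let $Z_j$ be the part of $Z$ in that group, and let $K\sim\mathrm{Bin}(n,\eta\omega/J)$ be the number of negative training instances in it. The likelihood of the sample depends on $A$ only through the requirement that $A$ avoid the observed negative cells. Given the sample, $A_j$ is therefore uniform on the set $\mathcal L$ of candidates that avoid them.

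(a) Each group is a plane $\mathbb F_q^2$, and the candidates are its $q^2$ non-vertical lines. Number the cells $u=1,2,\dots$, and set $x_0=0$, $z_u=10\epsilon u$ and $x_u=z_u+\epsilon$. Let $h_A$ equal $-1$ exactly on $\{z_u:u\notin A\}$. This is a layout. Two points of a plane lie on at most one line, so no three cells of a group are shattered. The VC dimension is thus at most $2J$.

Write $\ell=|\mathcal L|$, and let $r(u)$ count the lines of $\mathcal L$ through $u$. Then $\sum_ur(u)=q\ell$ and $\sum_ur(u)^2\le q\ell+\ell^2$, so $\sum_u(r(u)-\ell/q)^2\le q\ell$. By Cauchy–Schwarz,
$$\mathbb E\Big[\frac{|A_j\cap Z_j|}{q}\,\Big|\,\text{sample},Z\Big]=\frac1{q\ell}\sum_{u\in Z_j}r(u)\ge\frac{|Z_j|}{q^2}-\sqrt{\frac q\ell}.$$

Given $K$, a particular sequence of $K$ negative cells has probability $\ell/\big(q^2(q^2-q)^K\big)$, with $\ell$ computed for that sequence. Summing over at most $q^{2K}$ sequences gives $\mathbb E[1/\ell\mid K]\le q^{-2}(1+\frac1{q-1})^K$. If $n\eta\omega\le Jq\log q/4$, it follows that
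$$\mathbb E\,\frac q\ell\le\frac1q\exp\Big(\frac{n\eta\omega}{J(q-1)}\Big)\le q^{-1/2}.$$
Hence $\mathbb E\sqrt{q/\ell}\le q^{-1/4}\le1/8$, which proves (5).

(b) Each group has $q$ cells, and the candidates are the single cells. At most $K$ candidates are excluded, so $A_j\in Z_j$ with conditional probability at least $(|Z_j|-K)/q$. If $n\eta\omega\le Jq/8$, then $\mathbb EK\le q/8$, which proves (5).

To realize the layout, take unit vectors $e_1,\dots,e_q$ in dimension $\lceil C\log q\rceil$ with $|\langle e_a,e_{a'}\rangle|\le1/16$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability. Write inputs as $(\xi_1,\dots,\xi_J,t)$, padded with zeros if necessary. For a scale $\Lambda>0$, let
$$h_A=\mathrm{sign}\Big(t+\frac{3\epsilon}\Lambda\sum_j\langle e_{A_j},\xi_j\rangle\Big).$$
For the cell $u=(j,a)$, both $x_u$ and $z_u$ have $\xi_j=\Lambda e_a$ and all other blocks zero. Their last coordinates are $\epsilon/4$ and $-\epsilon/4$. The point $x_0$ has all blocks zero and $t=13\epsilon/4$.

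If $a\ne A_j$, the second term of the linear form has size at most $3\epsilon/16$, so both signs are as required. At $x_0$, and at $x_u$ for $u\in A$, the form equals $13\epsilon/4$. For large $\Lambda$ its coefficient vector has dual norm at most $3/2$, so $h_A$ is $2\epsilon$-robust at these points. ∎

**Lemma 11.** Consider a layout of level $\kappa\ge n\eta\omega$. Suppose that, for every $A$, a learner misclassifies a negative test instance of $\mathcal D_A$ with conditional probability at most $1/4$. Then $\mathbb E|Z|/|U|\ge3/4-1/q$ for every $A$, and $\mathbb E\,\mathrm{rob}(g)>\eta/(4q)$ for some $A$.

*Proof.* The conditional error of $g$ is $|U\setminus(A\cup Z)|/|U\setminus A|\ge1-1/q-|Z|/|U|$. This gives the first claim. For uniform $A$, (5) then gives $\mathbb E|A\cap Z|/|A|\ge5/8-1/q>1/2$. Now apply (4). ∎

### A.4 Proof of Theorem 3

(a) Let $C_1\ge6$ be a valid constant in Theorem 6. Take $\lambda=\alpha/(2C_1\eta)$ and $\theta=\beta/(2C_1\eta)$. Then $\log(1/\theta)=O(\log(\eta/\beta))$. For large $C$, the hypothesis therefore gives $\tau+v\log(1/\theta)/n\le\lambda\theta\eta$. Theorem 6 yields
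$$\lambda\,\mathbb E\,\mathrm{rob}(g)+\theta\,\mathbb E\,\mathrm{err}(g)\le2C_1\lambda\theta\eta .$$
Hence $\mathbb E\,\mathrm{rob}(g)\le\beta$ and $\mathbb E\,\mathrm{err}(g)\le\alpha$.

(b) Let $\omega=4\alpha/\eta$, and let $q$ be the largest power of two not exceeding $\eta/(4\beta)$. Then $q\ge2^{12}$ and $q>\eta/(8\beta)$. Consider any layout of level $\kappa$ with this $q$, and suppose that a learner achieves $(\alpha,\beta)$.

The negative instances have mass $4\alpha$, so the learner's conditional error on them is at most $1/4$. If $4\alpha n\le\kappa$, Lemma 11 gives $\mathbb E\,\mathrm{rob}(g)>\eta/(4q)\ge\beta$ for some $A$, a contradiction. Therefore
$$4\alpha n>\kappa.\tag{6}$$

Next, modify the distribution so that the negative cell is uniform on all of $U$. The result $\mathcal D$ does not depend on $A$. Each $(\mathcal D,h_A)$ is an $(\eta,4\alpha/q)$-problem, its negative instances are hard, and (4) still holds. Suppose that $4\alpha/q\le\tau$. Then the learner's guarantee applies, so $\mathbb E|Z|/|U|\ge3/4$. A uniform $A$ is now independent of $Z$, so $\mathbb E|A\cap Z|/|A|\ge3/4$. By (4), this again contradicts $\mathbb E\,\mathrm{rob}(g)\le\beta$. Hence $\tau<4\alpha/q$, and so
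$$\alpha\beta>\eta\tau/32.\tag{7}$$

Use the layout of Lemma 10(a) with $J=\lfloor v/2\rfloor\ge v/3$. Since $\log q\ge\frac12\log(\eta/\beta)$, inequality (6) gives $\alpha\beta>\eta v\log(\eta/\beta)/(768n)$. Together with (7), this gives $\alpha\beta>\eta\Delta/1536$. We used the clean error only on negative instances, which are hard. ∎

### A.5 Proof of Theorem 4

Set $\omega=C_0V/(\eta n)$ for a large constant $C_0$. The assumption on $n$ ensures that $\omega\le1/2$.

In any layout, the number of negative training instances is binomial with mean $C_0V$. By Chebyshev's inequality, it is at least $C_0V/2$ with probability at least $7/8$. Given this number, those instances are i.i.d., and a $V$-interpolator classifies all of them correctly. For large $C_0$, uniform convergence bounds its expected conditional error on negative instances by $1/8$ on that event. Overall the error is at most $1/4$. Lemma 11 therefore applies to every layout of level at least $C_0V$.

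Take Lemma 10(a) with $J=\lfloor v/2\rfloor$, and let $q$ be the smallest power of two that is at least $\max\{2^{12},C_0V/J\}$. The level is at least $Jq\ge C_0V$, and $q=O(V/v)$. Hence $\mathbb E\,\mathrm{rob}(g)>\eta/(4q)\ge c\eta v/V$ for some $A$.

The classifier $g$ is not $\epsilon$-robust at $(x_u,+1)$ for any $u\in Z$. Its expected robust error is thus at least $\frac\eta2(\frac34-\frac1q)>\eta/3$. The constant classifier $+1$ has robust error $\eta\omega=C_0V/n$. ∎

### A.6 Proof of Theorem 5

In (a) and (b), use Lemma 10(b) with the largest admissible $J$. The assumptions on $d$ ensure that $J\ge1$ and $J\ge cd/\log q$.

(a) With $q$ as in Appendix A.4, inequality (6) gives $\alpha\beta\ge c\eta d/(n\log(\eta/\beta))$. Combine this with (7).

(b) Let $q$ be a power of two within a factor $2$ of $C_2(V/d)\log(2V/d)$, for a large constant $C_2$. Then the level $Jq/8$ is at least $C_0V$. The argument of Appendix A.5 gives $\mathbb E\,\mathrm{rob}(g)>\eta/(4q)$, as claimed.

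(c) Say that a halfspace *covers* an instance if it is $2\epsilon$-robust at it. Among the halfspaces consistent with the sample, choose $h_0,\dots,h_k$ greedily, each covering as many uncovered training instances as possible. Let $g(z)=h_j(z)$ for the first $j$ such that $h_j$ is constant on $B(z,\epsilon)$. If there is no such $j$, let $g(z)=h_0(z)$.

Each value of $g$ is the value of some $h_j$, so $g$ interpolates. The set of inputs at which a halfspace is $s$-robust with a given label is again a halfspace. Hence $g$ lies in a class of VC dimension $O(kd\log k)$.

Suppose that the sample contains $m$ hard instances. Since $h^*$ is a candidate, $h_0$ leaves at most $m$ instances uncovered. The later gains are non-increasing, so $h_k$ gains at most $m/k$. Since $h^*$ is also a candidate at that step, at most $m/k$ easy training instances remain uncovered.

Let $\Omega$ consist of the instances that some $h_j$ misclassifies, together with the easy instances that no $h_j$ covers. Its empirical frequency is at most $m/(kn)$, and it ranges over a family of VC dimension $O(kd\log k)$. Therefore $\mathbb E\,\mathcal D(\Omega)\le\eta/k+C\sqrt{kd\log k/n}$.

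Finally, take an easy instance $(x,y)\notin\Omega$ and a point $z\in B(x,\epsilon)$. A halfspace covering $(x,y)$ is constant on $B(z,\epsilon)$. Every $h_j$ that is constant on this ball takes there its value at $x$, which is $y$. Thus $g(z)=y$, and so $\mathrm{rob}(g)\le\mathcal D(\Omega)$. ∎
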